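\documentclass[fleqn,10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Asymptotically exact firing rates of deterministic sparse inhibitory networks with finite pulses at large in-degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The activity of a sparse neuronal network is usually estimated by replacing the input of each neuron with a Poissonian spike train of self-consistent rate. We prove that this procedure is asymptotically correct for noise-free networks of supra-threshold leaky integrate-and-fire neurons, coupled by instantaneous inhibitory pulses on a quenched random graph. The number of neurons is sent to infinity first, while the mean in-degree $K$ is large but finite. Starting from independent random potentials, the population rate relaxes to the shot-noise prediction, up to a relative error that vanishes as $K$ grows, and it stays there at all later times. The spike trains are asymptotically Poissonian. This holds for every synaptic weight distribution with finite mean, and for amplitudes from order one down to order $1/\log K$. At fixed amplitudes the rate per membrane time constant is asymptotic to $\log K/(K\log\log K)$. The diffusion approximation, when it is defined, overestimates it by a factor of order $\log\log K$. For fixed amplitudes bounded away from zero and uniformly distributed excitabilities, the relative error of the shot-noise formula is smaller than any power of $1/\log K$.
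\end{abstract}

\section*{Introduction}

Cortical neurons fire irregularly, and much of this irregularity is thought to be generated by the network in which they are embedded~\cite{vvs}. The standard description of such a state assumes that each neuron receives a Poissonian train of post-synaptic potentials. The output rate is computed from the input rate, usually within the \emph{diffusion approximation} (DA), and the two rates are matched self-consistently~\cite{amit,brunel}.

For pulses of finite amplitude the DA has to be replaced by a shot-noise calculation. Richardson and Swarbrick~\cite{rs} carried this out for leaky integrate-and-fire (LIF) neurons with exponentially distributed amplitudes. Olmi, Angulo-Garcia, Imparato and Torcini~\cite{olmi} treated general distributions of inhibitory post-synaptic potentials (IPSPs). Building on~\cite{death}, they also applied their formula to a heterogeneous sparse inhibitory network. In their simulations the shot-noise theory reproduced the network rate, the DA overestimated it, and the shape of the IPSP distribution had little effect.

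This agreement calls for an explanation, because the simulated network contains no noise. Its connections are frozen, and its trajectories are linearly stable~\cite{death}. Finite networks of this kind can end on periodic orbits after long irregular transients~\cite{zillmer,jahnke}. The true spike statistics solve a self-consistency problem for the law of a whole spike train~\cite{dummer}, and they can be far from Poissonian~\cite{ullner}.

To our knowledge, the available rigorous results do not cover this situation. Mean-field limits have been obtained for neurons with intrinsic noise~\cite{demasi,delarue,jabin}, and relaxation has been proved for the noisy inhibitory mean-field equation~\cite{contraction}. The Poisson hypothesis has been established for replica models, in which neurons fire at random and each spike is routed to a randomly chosen copy of the network~\cite{bt,davydov,ad}.

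In this paper we analyse the deterministic network itself, with supra-threshold neurons, instantaneous IPSPs and no delays. We take the limit of many neurons at a large fixed mean in-degree $K$, with independent random initial potentials. We obtain three results, each valid at all times after a transient.
\begin{itemize}
\item For any IPSP distribution with finite mean, and amplitudes between order $1/\log K$ and order one, the population rate is asymptotically constant and equal to the shot-noise prediction (Theorem~\ref{th:rate}).
\item In the same range, both the input and the output of a neuron are asymptotically Poissonian (Theorem~\ref{th:poisson}).
\item For fixed amplitudes bounded away from zero, and excitabilities with a suitable density (for instance uniform), the shot-noise formula holds with relative error $\exp(-c\log K/\log\log K)$ (Theorem~\ref{th:exact}).
\end{itemize}
It follows that the DA overestimates the rate, and that at fixed amplitudes the leading term of the rate does not depend on the IPSP distribution.

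\section*{Models and Methods}

\subsection*{Network model and thermodynamic limit}

We consider $N$ LIF neurons and measure time in units of the membrane time constant:
\begin{equation}\label{eq:model}
\dot v_j=\mu_j-v_j-\frac1n\sum_{k\ne j}C_{jk}\,\alpha_{jk}\sum_{t_k}\delta(t-t_k).
\end{equation}
Here $t_k$ runs over the spike times of neuron $k$. A neuron fires when $v_j$ reaches $v_{th}$, and it is then reset to $v_{re}=v_{th}-\Delta$, with $\Delta>0$. A pulse arriving at that instant acts after the reset. The $C_{jk}\in\{0,1\}$ are independent, with mean $K/N$.

We call $\epsilon_j=\mu_j-v_{th}$ the excitability, and choose the voltage unit so that its largest possible value is $1$. We set $w_j=v_{th}-v_j(0)\ge0$ and
\[
\ell=\log K,\qquad L=\log\log K .
\]
The graph, the weights and the pairs $(\epsilon_j,w_j)$ are independent of each other and are drawn once. Two assumptions are in force throughout.
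\begin{itemize}
\item[(H1)] The pairs $(\epsilon_j,w_j)$ are i.i.d., with $0<\epsilon\le1$ and $w$ bounded. Given $\epsilon$, the variable $w$ has a density bounded by a constant. For some $p$ and all small $x>0$, $\PP(\epsilon\ge1-x,\ w\le x)\ge x^p$.
\item[(H2)] The $\alpha_{jk}$ are i.i.d.\ and positive, with law $A$ and finite mean. The inverse amplitude scale satisfies $1\le n\le\kappa\ell$, where $\kappa$ is an arbitrary constant.
\end{itemize}
For example, $\epsilon$ may be uniform on $(0,1]$ or identically $1$, with $w$ independent and uniform on $[0,\Delta]$. The case $n=1$ is that of \emph{fixed amplitudes}.

Averages over $\alpha$ or $\epsilon$ are denoted by $\langle\cdot\rangle$. The positive constants $c$ and $C$ may change from line to line. They depend only on $\Delta$, $\kappa$ and the laws in (H1) and (H2), and $K$ is assumed large in terms of the same data.

Let $\xi$ be the spike train of a neuron and $\xi(I)$ its number of spikes in $I$. Label its inputs by $k$, with weights $\alpha_k$ and trains $\xi_k$, and define
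\[
\eta_t(\xi)=\sum_{u\in\xi,\,u\le t}e^{-(t-u)},\qquad S_t=\sum_k\alpha_k\,\eta_t(\xi_k),\qquad \theta_t=1-e^{-t}.
\]
Integration of Eq.~\eqref{eq:model} gives
\begin{equation}\label{eq:v}
0\le v_{th}-v(t)=we^{-t}-\epsilon\theta_t+S_t/n+\Delta\,\eta_t(\xi).
\end{equation}
Fix $h\in(0,1/4]$ with $e^{3h}\le1+\Delta$. Every interspike interval is then at least $3h$, so $\eta_t\le C$.

As usual on sparse graphs~\cite{lrw}, the limit $N\to\infty$ is described by a tree. Since transmission is instantaneous, this needs a short argument.

\begin{lemma}\label{lem:limit}
The dynamics is almost surely well defined on the tree in which every neuron has an independent Poisson$(K)$ number of inputs. Fix $K$, $T$ and a bounded function of the data, input and output of a neuron on $[0,T]$. As $N\to\infty$, its population average converges in probability to its expectation at the root. The function $t\mapsto\E\,\xi(0,t]$ is continuous.
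\end{lemma}

\begin{proof}
Fix $\epsilon$ and an input. By Eq.~\eqref{eq:v}, the $i$-th spike time $T_i$ is the first time at which $\epsilon(e^t-1)-e^tS_{t-}/n$ reaches $w+\Delta\sum_{j<i}e^{T_j}$. On $[0,T]$ this function jumps only downwards and has slope at most $e^T$. By induction, $T_i$ is nondecreasing in $w$, and it grows at rate at least $e^{-T}$ while $T_i\le T$. The number of spikes and the density of $w$ are bounded. Hence, whatever the input, a spike occurs in an interval $I\subset[0,T]$ with probability at most $C_T|I|$.

For each neuron we define a time $\sigma^d$, before which its spikes are determined by its subtree of depth $d$, whatever the deeper neurons do. Put $\sigma^0=0$. Let $\varsigma$ be the smallest $\sigma^d$ among the inputs, and let $\sigma^{d+1}$ be the first spike at or after $\varsigma$ when the input is cut off at $\varsigma$. Further IPSPs can only delay this spike, so $\sigma^{d+1}$ has the required property. For $t\le T$,
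\[
\PP(\sigma^{d+1}\le t)\le C_T\,\E(t-\varsigma)_+\le C_TK\int_0^t\PP(\sigma^d\le u)\,du .
\]
Thus $\PP(\sigma^d\le T)\le(C_TKT)^d/d!\to0$, which defines the dynamics on the tree uniquely. In the finite graph, the depth-$d$ in-neighbourhoods of two given neurons converge in total variation to two independent trees. The mean of the population average therefore converges, and its variance tends to zero.
\end{proof}

From now on $\xi$, $\epsilon$, $w$ and $S_t$ refer to the root. Its inputs $(\alpha_k,\xi_k)$ form a Poisson process \emph{on the space of weighted spike trains}. This process is independent of $(\epsilon,w)$ and has intensity
\[
\nu=K\,A\otimes\mathrm{Law}(\xi).
\]
This statement is exact. It does not make the arrival times Poissonian, since each input fires repeatedly. Our main observable is
\[
M(t)=K\,\E\,\xi(0,t],\qquad M(t)=0\ \text{ for }t\le0,
\]
and $M(I)$ denotes its increment over $I$. The population rate averaged over $I$ is $M(I)/(K|I|)$.

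\subsection*{Self-consistent shot-noise theory and diffusion approximation}

Define
\[
k_s(u)=\big\langle1-e^{-s\alpha e^{-u}}\big\rangle\le\min(1,Cse^{-u}),\qquad
m(s)=\int_0^\infty k_s(u)\,du=\int_0^s\langle1-e^{-x\alpha}\rangle\frac{dx}{x}.
\]
A neuron driven by a Poissonian train of IPSPs of rate $R'$ fires at the stationary rate $r_0$ given by~\cite{olmi,novikov}
\begin{equation}\label{eq:r0}
\frac1{r_0(\epsilon,R')}=\int_0^\infty e^{R'm(s)-n\epsilon s}\,\big(1-e^{-n\Delta s}\big)\frac{ds}{s}.
\end{equation}
The shot-noise theory predicts the population rate $R_*/K$, where
\begin{equation}\label{eq:self}
R_*=K\,\langle r_0(\epsilon,R_*)\rangle .
\end{equation}
The right-hand side is continuous and decreasing, so there is exactly one solution. In~\cite{olmi} the average is restricted to a fraction of active neurons taken from simulations. Here it runs over all neurons, and there is no free parameter.

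If $\langle\alpha^2\rangle<\infty$, the DA replaces $m$ in Eq.~\eqref{eq:r0} by $m_2(s)=s\langle\alpha\rangle-s^2\langle\alpha^2\rangle/4<m(s)$. We write $R_{DA}$ for any solution of the resulting version of Eq.~\eqref{eq:self}. Finally, set
\begin{equation}\label{eq:R}
R=\min_{s>0}\frac{\ell+ns}{m(s)},\qquad R_2=\min_{m_2(s)>0}\frac{\ell+ns}{m_2(s)},
\end{equation}
and let $s_\circ$ attain the first minimum. We have $c\log(1+s)\le m(s)\le C\log(1+s)$, $Rm(s_\circ)=\ell+ns_\circ$ and $Rm'(s_\circ)=n$. These relations give
\begin{equation}\label{eq:Rbounds}
c\ell/L\le R\le C\ell,\qquad c\le s_\circ\le C\ell L,\qquad ns_\circ=R\,k_{s_\circ}(0)\ge cR .
\end{equation}

\begin{lemma}\label{lem:mf}
$|R_*-R|\le CL$. If $\langle\alpha^2\rangle<\infty$, then also $|R_{DA}-R_2|\le CL$.
\end{lemma}

\begin{proof}
For $R'\ge R$, restrict the integral in Eq.~\eqref{eq:r0} to $[s_\circ,s_\circ+\ell^{-2}]$. There the exponent is at least $\ell+c(R'-R)-1$, so $K\langle r_0\rangle\le\ell^Ce^{-c(R'-R)}$.

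For $R'\le R$, take $\epsilon\ge1-\ell^{-4}$. The exponent is at most $\ell R'/R+1$ for $s\le\ell^2$, and at most $-s/2$ for larger $s$. By (H1), $K\langle r_0\rangle\ge\ell^{-C}e^{c(R-R')}$.

In both cases $R'$ cannot solve Eq.~\eqref{eq:self} once $|R'-R|$ exceeds a large multiple of $L$. The same estimates apply to $m_2$, because $m_2\le m$, $R\le R_2\le C\ell$, and near the corresponding minimizer $m_2\ge c$ and $|m_2'|\le C$.
\end{proof}

\subsection*{Analytical method to control the deterministic dynamics}

A neuron can fire only when its inhibition $S_t$ is exceptionally small. We first show that feedback keeps the large-deviation cost of this event close to $\log K$. We then show that repeated spikes of the same input contribute little to this cost.

The Poisson structure gives $\E e^{-sS_t}=e^{-\Lambda_t(s)}$, where
\[
\Lambda_t(s)=\int\big(1-e^{-s\alpha\eta_t}\big)\,d\nu\ \le\ \tilde\Lambda_t(s):=\int_0^tk_s(t-u)\,dM(u).
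\]
The function $\tilde\Lambda_t$ is what Poissonian arrival times would give. Define the \emph{firing barrier}
\[
J_t=\max_{0\le s\le\ell^2}\big[\Lambda_t(s)-ns\theta_t\big],
\]
and let $s_t$ be a maximizer. The barrier is continuous in $t$, and $J_0=0$. Subadditivity of $1-e^{-x}$ and the identity $\theta_t=e^{-(t-t')}\theta_{t'}+\theta_{t-t'}$ give, for $t'<t$,
\begin{equation}\label{eq:step}
J_t\le J_{t'}-ns_t\theta_{t-t'}+\int_{t'}^tk_{s_t}(t-u)\,dM(u).
\end{equation}

Let $\delta=h/\lceil\ell^4\rceil$ and call its multiples \emph{grid points}. Let $S_t^h=S_t-e^{-h}S_{t-h}$ be the part of $S_t$ due to spikes in $(t-h,t]$. By Eq.~\eqref{eq:v}, a spike of the root in $(t,t+\delta]$ implies the event
\[
F_t=\{S_t\le n\theta_t+\ell^{-2}\},\qquad\text{and}\qquad\PP(F_t)\le e^{1-J_t}
\]
by Chernoff's bound. For $t\ge h$, the same spike also implies $S^h_t\le n\theta_h+\ell^{-2}$, because $v(t-h)\le v_{th}$.

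\subsubsection*{Rare fluctuations of the input}

We need a converse to Chernoff's bound. The proof uses the classical exponential tilting of Cram\'er.

\begin{lemma}\label{lem:tail}
Let $\E e^{-sS}=e^{-\Lambda(s)}$, where $\Lambda(s)=\int_0^\infty(1-e^{-sz})\,\Pi(dz)\le C\ell\log(1+s)$. Let $c\le x\le C\ell$ and $J=\max_{0\le s\le\ell^2}[\Lambda(s)-sx]$. Then $\PP(S\le x-\ell^{-2})\ge e^{-J-5L^2}$.
\end{lemma}

\begin{proof}
Put $x'=x-2\ell^{-2}$. By Markov's inequality, a nonnegative variable of mean at most $x'$ is at most $x-\ell^{-2}$ with probability at least $\ell^{-4}$. This settles the case $\E S\le x'$.

Otherwise choose $s>0$ with $\Lambda'(s)=x'$. Concavity gives $sx'\le\Lambda(s)$, so $s\le\ell^2$. Under $d\PP^*=e^{\Lambda(s)-sS}d\PP$, the variable $X=s(S-x')$ is centred and infinitely divisible, with cumulants $V_j=\int(sz)^je^{-sz}\,\Pi(dz)$ for $j\ge2$. We have $V_2\le C\Lambda(s)\le C\ell L$. Splitting the integral at $sz=10L$ gives $V_3\le10LV_2+1$. We claim that
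\[
\PP^*\big(X\ge-4L^2,\ S\le x-\ell^{-2}\big)\ge\ell^{-5}.
\]
If $V_2\le L^3$, the bound $\E^*e^{-yX}\le e^{y^2V_2/2}$ for $y\ge0$ gives $\PP^*(X<-4L^2)\le\ell^{-8}$. The claim then follows from the Markov estimate above.

If $V_2>L^3$, we use the Berry--Esseen bound for infinitely divisible laws~\cite{ar}. It states that the distribution function of $X$ differs from the Gaussian one by at most $V_3/V_2^{3/2}\le11L/\sqrt{V_2}$. The Gaussian mass of $[-100L,0]$ is at least $33L/\sqrt{V_2}$. Hence $\PP^*(-100L\le X\le0)\ge11L/\sqrt{V_2}\ge\ell^{-1}$, and the claim follows again.

Undoing the tilt gives $\PP(S\le x-\ell^{-2})\ge\ell^{-5}e^{-\Lambda(s)+sx'-4L^2}\ge e^{-J-5L^2}$.
\end{proof}

\subsubsection*{The firing barrier}

\begin{lemma}\label{lem:barrier}
For all $t\ge0$, $J_t\le\ell+6L$ and $M(t-h,t]\le C\ell$. For $t\ge h$, $J_t\ge\ell-6L^2$, $s_t\ge c$, and
\begin{equation}\label{eq:active}
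M(t-h,t]\ge\int_{t-h}^tk_{s_t}(t-u)\,dM(u)\ge ns_t\theta_h-7L^2 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose $J_t>\ell+6L$, and let $t'<t$ be the last earlier time with $J_{t'}=\ell+5L$. For $u\in[t',t]$ we have $M(u,u+\delta]\le K\PP(F_u)\le e\ell^{-5}$. The integral in Eq.~\eqref{eq:step} is then at most $CL/\ell$, which is a contradiction.

Next, $k_1(h)M(t-h,t]\le\Lambda_t(1)\le J_t+n\le C\ell$. It follows that $\Lambda_t(s)\le C\ell\log(1+s)$ and $\E\eta_t(\xi)\le C\ell/K$.

If $S_t\le n\theta_t-\ell^{-2}$, $\epsilon\ge1-\delta$ and $w\le\delta$, then Eq.~\eqref{eq:v} forces $\Delta\eta_t(\xi)\ge\delta$. Independence, (H1) and Markov's inequality give $\PP(S_t\le n\theta_t-\ell^{-2})\le\ell^C/K$. For $t\ge h$, Lemma~\ref{lem:tail} then yields $J_t\ge\ell-6L^2$.

Finally, $\ell/2\le\Lambda_t(s_t)\le C\ell s_t$ gives $s_t\ge c$, and Eq.~\eqref{eq:step} with $t'=t-h$ gives Eq.~\eqref{eq:active}.
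\end{proof}

For $t\ge h$ the function $\Lambda_t$ is strictly concave, so $s_t$ is unique and continuous in $t$.

\subsubsection*{Repeated spikes}

We must exclude that a small group of neurons fires repeatedly and silences the others. For a grid point $t$, let
\[
\beta_t=\max_{t_1\le t}\ K\,\E\big[\xi(t_1-h,t_1]\;\xi(t,t+\delta]\big],
\]
where $t_1$ runs over grid points. Since spikes are at least $3h$ apart, only $t_1\le t-h$ contributes, and $\beta_t=0$ for $t\le2h$.

\begin{lemma}\label{lem:pairs}
For $t\ge4L$ and $s\le\ell^2$ we have $0\le\tilde\Lambda_t(s)-\Lambda_t(s)\le1$. For grid points $t\ge4L$ and $t_1\le t-h$,
\begin{equation}\label{eq:pairs}
\beta_t\le e^{-cM(t-h,t]},\qquad K\,\E\big[\xi(t_1-h,t_1]\,e^{-S_t^h}\big]\le e^{8L^2-cM(t-h,t]} .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: early repetitions.} Let $\sigma$ be the first spike time of a neuron. Let $M_1(t)=K\PP(\sigma\le t)$ and $M_2=M-M_1$, so that $M_2$ counts all spikes other than the first.

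Such a spike of the root in $(t,t+h]$ requires $\sigma\le t$. It also requires that the inputs whose first spike lies in $(\sigma,t]$ have total weight at most $ne^{t+h}$. Ordered by their first spikes, the inputs form a Poisson process of intensity $dM_1$, for which $\sigma$ is a stopping time (given $\epsilon$ and $w$). Hence
\[
M_2(t,t+h]\le\int_0^t\min\Big(1,\ \exp\big(ne^{t+h}-k_1(0)M_1(u,t]\big)\Big)\,dM_1(u)\le Cne^t .
\]
Summing over intervals of length $h$ gives
\begin{equation}\label{eq:early}
M_2(t)\le Cne^t .
\end{equation}

\emph{Step 2: a recursive bound.} For a grid point $t\ge2h$, let $Y_t$ be the largest of the numbers
\[
\int\xi(0,h]\,\xi(t-h,t]\,d\nu\qquad\text{and}\qquad\int\big(1-e^{-s_u\alpha\eta_u}\big)\,\xi(t-h,t]\,d\nu ,
\]
where $u$ runs over the grid points in $[h,t-h]$. Since $\sum_ik_{s_u}(ih)\le CL$,
\begin{equation}\label{eq:Y}
Y_t\le M_2(t),\qquad Y_t\le C\ell^4L\max_{t-h\le t'<t}\beta_{t'} .
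\end{equation}
Write $\Lambda^h_t(s)=\int_{t-h}^tk_s(t-u)\,dM(u)$. This is the exact Laplace exponent of $S^h_t$, because a train has at most one spike in $(t-h,t]$. We claim that for grid points $t_1\le t-h$ and all $s\ge0$,
\begin{equation}\label{eq:P}
K\,\E\big[\xi(t_1-h,t_1]\,e^{-sS^h_t}\big]\le\exp\big(7L^2+Y_t-\Lambda_t^h(s)\big).
\end{equation}
For a grid cell $(u,u+\delta]\subset(t_1-h,t_1]$ with $u\ge h$, bound $\xi(u,u+\delta]$ by $\exp(1+ns_u\theta_u-s_uS_u)$. Then use
\[
1-e^{-x-y}=(1-e^{-x})+(1-e^{-y})-(1-e^{-x})(1-e^{-y})
\]
in the joint Laplace transform of $S_u$ and $S_t^h$. The cell contributes at most $K\exp(1-J_u+Y_t-\Lambda^h_t(s))$.

The count $\xi(0,h]$ depends only on $(\epsilon,w)$ and on the inputs that fire in $(0,h]$. Deleting those inputs from $S^h_t$ shows that $(0,h]$ contributes at most $M(h)\exp(Y_t-\Lambda^h_t(s))$. Together with Lemma~\ref{lem:barrier}, this proves Eq.~\eqref{eq:P}.

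For $u\le h$ and $s\ge c$ we have $k_{s/2}(u)-\frac12k_s(u)=\frac12\langle(1-e^{-s\alpha e^{-u}/2})^2\rangle\ge c$. So Eq.~\eqref{eq:active} gives
\[
\Lambda^h_t(s_t/2)-ns_t\theta_h/2\ge cM(t-h,t]-4L^2 .
\]
A spike in $(t,t+\delta]$ requires $S^h_t\le n\theta_h+\ell^{-2}$. Using Eq.~\eqref{eq:P} with $s=s_t/2$, we obtain
\begin{equation}\label{eq:rec}
\beta_t\le\exp\big(CL^2+Y_t-cM(t-h,t]\big).
\end{equation}

\emph{Step 3: the error in the exponent.} With $\varphi(u)=1-e^{-s\alpha e^{-(t-u)}}$,
\[
\tilde\Lambda_t(s)-\Lambda_t(s)=\int\sum_{u\in\xi,\,u\le t}\varphi(u)\Big[1-\prod_{u'\in\xi,\,u'<u}(1-\varphi(u'))\Big]d\nu .
\]
First spikes do not contribute. Let $T_1\le t$ be a grid point. Bound the terms with $u\le T_1$ by $\varphi(u)$, and the others by $\sum_{u'<u}\varphi(u')$. For $s\le\ell^2$ we have $\sum_i(i+1)k_s(ih)\le CL^2$, so
\begin{equation}\label{eq:diff}
\tilde\Lambda_t(s)-\Lambda_t(s)\le k_s(t-T_1)\,M_2(T_1)+C\ell^4L^2\max_{T_1\le t'<t}\beta_{t'} .
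\end{equation}

\emph{Step 4: induction.} We choose $T_1$ and prove, by induction over grid points $t\ge T_1$, that
\begin{equation}\label{eq:ind}
\beta_t\le e^{-cM(t-h,t]}\qquad\text{and}\qquad\beta_t\le e^{-L^2}.
\end{equation}

If $n\ge L^3$, take $T_1=0$. For $t\le2h$ there is nothing to prove. For later $t$, the induction hypothesis and Eq.~\eqref{eq:Y} give $Y_t\le1$, while Eq.~\eqref{eq:active} gives $M(t-h,t]\ge cL^3$. Now Eq.~\eqref{eq:rec} yields Eq.~\eqref{eq:ind}.

If $n<L^3$, put $T_0=3\log L$ and take $T_1\in[T_0+h,T_0+2h]$. The induction hypothesis and Eqs.~\eqref{eq:early}, \eqref{eq:Y} and \eqref{eq:diff} bound both $Y_t$ and $\tilde\Lambda_t-\Lambda_t$ by $CnL^3$. Here the first bound in Eq.~\eqref{eq:Y} is used for $t\le T_1+h$, and the second one afterwards.

Let $\bar S_u=K\E\eta_u(\xi)$. For $u\ge h$, Lemma~\ref{lem:barrier} gives $\ell/2\le Cs_u\bar S_u$ and $s_u\le C(\bar S_u+L^2)$. Hence $\bar S_u\ge c\sqrt\ell$. If $c'$ is small enough, then for $s\le2c'L^4$,
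\[
\tilde\Lambda_t'(s)\ge L^{-3}\,\bar S_{t-T_0}\,\big\langle\alpha e^{-s\alpha/L^3}\big\rangle\ge\ell^{1/3}.
\]
The function $\Lambda_t(s)-ns\theta_t$ is therefore larger at $2c'L^4$ than anywhere on $[0,c'L^4]$. Thus $s_t\ge c'L^4$, and Eq.~\eqref{eq:active} gives $M(t-h,t]\ge cnL^4$. This dominates $CL^2+Y_t$ in Eq.~\eqref{eq:rec}, which proves Eq.~\eqref{eq:ind}.

In both cases, for $t\ge4L$ the right-hand side of Eq.~\eqref{eq:diff} is at most $1$, and $Y_t\le1$. The second bound in Eq.~\eqref{eq:pairs} is Eq.~\eqref{eq:P} with $s=1$.
\end{proof}

\section*{Results}

We now apply these estimates to the population rate and to the spike trains, and compare the outcome with the two mean-field theories.

\subsection*{Relaxation of the population rate}

\begin{theorem}\label{th:rate}
Assume (H1) and (H2), and let $K$ be large. There is a time $t_K\le CL^4$ such that, for all $t\ge t_K$ and $u\ge0$,
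\begin{equation}\label{eq:main}
\big|M(t,t+u]-Ru\big|\le C\,(L^5+L^2u).
\end{equation}
The same bound holds with $R$ replaced by the solution $R_*$ of Eq.~\eqref{eq:self}.
\end{theorem}

Since $R\ge c\ell/L$, the population rate is $(1+o(1))R_*/K$ in every window after $t_K$ whose length is much larger than $L^6/\ell$. Such windows can be much shorter than the membrane time constant.

\begin{proof}
Let $W=5L$, and let $\mathcal E$ be a unit exponential variable independent of $\alpha$. Put
\[
U_s=\min\{W,\log_+(s\alpha/\mathcal E)\},\qquad D(t)=M(t)-Rt,\qquad\chi(s)=\ell+ns-Rm(s).
\]
Then $\chi\ge0$, $\chi(s_\circ)=0$, and $\PP(U_s>u)=k_s(u)$ for $0\le u<W$. For $t\ge W$ and $s\le\ell^2$, the truncation at $W$ costs $O(\ell^3e^{-W})$, so Lemma~\ref{lem:pairs} gives
\begin{equation}\label{eq:LD}
\Lambda_t(s)=Rm(s)+D(t)-\E D(t-U_s)+O(1).
\end{equation}
Lemma~\ref{lem:barrier} then turns into an approximate Bellman equation:
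\begin{align}
D(t)&\le\E D(t-U_s)+\chi(s)+7L^2\qquad\text{for all }s\le\ell^2,\label{eq:up}\\
D(t)&\ge\E D(t-U_{s_t})+\chi(s_t)-7L^2 .\label{eq:down}
\end{align}
The variable $\log(\alpha/\mathcal E)$ has a positive continuous density. Hence, uniformly for $c\le s\le\ell^2$, the law of $U_s$ has density at least a constant $c''>0$ on some interval $[x,x+3]\subset(0,W)$. In particular $\E U_s\ge c$.

\emph{Maximum principle.} Let $\lambda$ be a large multiple of $L^2$, and let $t\ge t_0\ge W$. If $D(u)-\lambda u$ attained its maximum over $[t_0-W,t]$ at some $u>t_0$, then $D(u)-\E D(u-U_{s_\circ})\ge\lambda\E U_{s_\circ}$. This contradicts Eq.~\eqref{eq:up}. In the same way, Eq.~\eqref{eq:down} shows that $D(u)+\lambda u$ attains its minimum in $[t_0-W,t_0]$. With $\omega(t)=\osc_{[t-W,t]}D$, we get
\begin{equation}\label{eq:max}
\osc_{[t_0-W,t]}D\le\omega(t_0)+2\lambda\,(t-t_0+W).
\end{equation}

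\emph{Contraction.} Subtract Eq.~\eqref{eq:down} at $t$ from Eq.~\eqref{eq:up} at $t'$, with $s=s_t$. For any coupling $(U,U')$ of two copies of $U_{s_t}$,
\begin{equation}\label{eq:couple}
D(t')-D(t)\le\E\big[D(t'-U')-D(t-U)\big]+14L^2 .
\end{equation}
Let $q$ be an integer, let $t\ne t'$ lie in $[t_0+(q-1)W,\,t_0+qW]$, and put $d=|t-t'|/\lceil|t-t'|\rceil\le1$. We use Mineka's coupling~\cite{lindvall}. For $u\in[x,x+1]$, give mass $c''du/2$ to each of the pairs $(u,u+d)$ and $(u+d,u)$. Put the remaining mass on the diagonal.

Iterate Eq.~\eqref{eq:couple} with this fixed $d$, until the two times meet or $q$ steps have been made. In units of $d$, their distance performs a lazy simple random walk started at most $W+1$ away from zero. If $q$ is a large multiple of $L^2$, they meet with probability at least $1/2$. Both times stay in $[t_0-W,t_0+qW]$, so Eq.~\eqref{eq:max} gives
\[
\omega(t_0+qW)\le\tfrac12\omega(t_0)+CL^5 .
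\]
Lemma~\ref{lem:barrier} gives $\omega(W)\le C\ell L$. After $\lceil2L\rceil$ iterations, which take a time $O(L^4)$, we have $\omega\le CL^5$. This bound persists by further iteration and Eq.~\eqref{eq:max}. One more use of Eq.~\eqref{eq:max} proves Eq.~\eqref{eq:main}. The last statement follows from Lemma~\ref{lem:mf}.
\end{proof}

We record two consequences, after enlarging $t_K$ if necessary. By Eq.~\eqref{eq:LD},
\begin{equation}\label{eq:Lstat}
|\Lambda_t(s)-Rm(s)|\le CL^5\qquad(t\ge t_K,\ s\le\ell^2).
\end{equation}
Moreover $M(t-h,t]\ge Rh/2$. By Lemma~\ref{lem:pairs}, there is then $c_1>0$ such that, for all intervals $I,I'\subset[t_K,\infty)$,
\begin{equation}\label{eq:links}
\int\#\{(u,u'):u\in\xi\cap I,\ u'\in\xi\cap I',\ u\ne u'\}\,d\nu\le(1+|I|)(1+|I'|)\,e^{-c_1R}.
\end{equation}
The distance between $I$ and $I'$ is arbitrary.

\subsection*{Firing time statistics}

Let $H=e^{c_0R}$, where $c_0\le c_1/4$ is small enough that $H\le\sqrt K$. This time is much longer than the membrane time constant and much shorter than the inverse population rate $K/R$.

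\begin{theorem}\label{th:poisson}
Assume (H1) and (H2), let $K$ be large, and let $t\ge t_K$.
\begin{itemize}
\item[(i)] The IPSPs received in $(t,t+H]$ are within total variation distance $e^{-cR}$ of a Poisson process of intensity $dM$ with independent amplitudes.
\item[(ii)] Let $I_i=(t+(i-1)H,\,t+iH]$ for $1\le i\le K/H$. The joint law of $\epsilon$ and the counts $\xi(I_i)$ is within total variation distance $e^{-cR}$ of a law under which, given $\epsilon$, the counts are independent Bernoulli variables.
\item[(iii)] Let $\epsilon\equiv1$. As $K\to\infty$, for any choice of $t=t(K)\ge t_K$, the points $R(u-t)/K$ with $u\in\xi$, $u>t$, converge in law to a Poisson process of unit rate.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The inputs with exactly one spike in the window produce a Poisson process. By Eq.~\eqref{eq:links}, its intensity falls short of $dM\otimes A$ by a total mass of at most $4H^2e^{-c_1R}$. The same number bounds the probability that some input fires twice.

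(ii) Let $I_i'$ be $I_i$ without its initial part of length $H_0=\sqrt H$. Let $S^{(i)}$ be the part of $S$ due to input spikes in $I_i$, and define
\[
\Omega_i=\{S^{(i)}_{u-}\le n\epsilon\text{ for some }u\in I_i'\}.
\]
We first show that
\begin{equation}\label{eq:approx}
\sum_i\E\big|\xi(I_i)-\mathbf 1_{\Omega_i}\big|\le e^{-cR}.
\end{equation}
Spikes in the initial parts contribute at most $C\ell/H_0$. Multiple spikes in a bin contribute at most $4He^{-c_1R}$. A spike in $I_i'$ implies $\Omega_i$. It remains to treat the event that $\Omega_i$ occurs and $\xi(I_i)=0$.

Put $\rho=e^{-H_0/2}$. By Markov's inequality, $S-S^{(i)}\le\rho$ on $I_i'$, except with probability $C\ell\rho$. If $\xi(I_i)=0$, Eq.~\eqref{eq:v} gives $S_{u-}\ge n\epsilon-\rho$ on $I'_i$. Cut $I_i'$ into cells $(y,y']$ of length between $\delta/2$ and $\delta$. Apart from the exceptional event, one of the cells must satisfy
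\[
|Z|\le2\rho,\qquad\text{where}\quad Z=\inf_{y<u\le y'}e^{u-y}\,(S_{u-}-n\epsilon).
\]
This implies $F_y$. Hence $\PP(|Z|\le2\rho)\le e^{1-J_y}\,\PP^*(|Z|\le2\rho)$, where under $\PP^*$ the inputs are Poisson with intensity $e^{-s_y\alpha\eta_y}\nu$.

Consider the inputs with $1/C\le\alpha\le C$ that fire in $(y-H_0/4,\,y-\ell]$ but not in $(y-\ell,y']$. By Eqs.~\eqref{eq:main} and \eqref{eq:links}, their number under $\PP^*$ is Poisson with mean at least $H_0$. Each of them adds the constant $\alpha\eta_y>4\rho$ to $Z$. Condition on $\epsilon$, on the other inputs, and on the i.i.d.\ sequence from which these inputs are drawn. At most one value of their number then gives $|Z|\le2\rho$, so $\PP^*(|Z|\le2\rho)\le CH_0^{-1/2}$. There are at most $CK\ell^4$ cells, and $e^{-J_y}\le e^{6L^2}/K$. This proves Eq.~\eqref{eq:approx}.

Now condition on $\epsilon$, and let $p_i=\PP(\Omega_i\mid\epsilon)$. Outside the exceptional event, $\Omega_i$ implies $F_y$ for one of its cells. Thus $\sum_ip_i\le e^{7L^2}$.

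For $i\ne j$, the inputs that fire in both $I_i$ and $I_j$ have $\nu$-mass $\nu_{ij}\le4H^2e^{-c_1R}$. Deleting them enlarges $\Omega_i$ and $\Omega_j$ and makes these events independent. It multiplies each probability by at most $e^{\nu_{ij}}$, because with probability $e^{-\nu_{ij}}$ there is nothing to delete. Writing $X_i=\mathbf 1_{\Omega_i}$, we get
\[
\sum_{i<j}\Cov(X_i,X_j)\le\sum_{i<j}(e^{2\nu_{ij}}-1)\,p_ip_j\le e^{-cR}.
\]

We finish with an argument of Newman~\cite{newman}. Each $X_i$ is a decreasing function of the Poisson process of inputs, and such functions are positively correlated by the Harris--FKG inequality~\cite{lp}. For any $\Phi:\{0,1\}^{j-1}\to[0,1]$, both functions $\sum_{i<j}x_i\pm\Phi(x)$ are nondecreasing. Therefore
\[
|\Cov(\Phi(X_1,\dots,X_{j-1}),X_j)|\le\sum_{i<j}\Cov(X_i,X_j).
\]
Replacing the $X_j$ by independent copies, one at a time from the last, changes their joint law by at most $2\sum_{i<j}\Cov(X_i,X_j)$ in total variation. Together with Eq.~\eqref{eq:approx}, this proves (ii).

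(iii) By Eq.~\eqref{eq:approx}, $\sum_i|p_i-M(I_i)/K|\to0$. By Theorem~\ref{th:rate}, $M(I_i)=(1+o(1))RH$ uniformly in $i$. After rescaling, the bins have length $RH/K\to0$ and cover an interval whose length tends to infinity. The Poisson limit theorem for independent Bernoulli variables gives the claim.
\end{proof}

\subsection*{Heterogeneous networks: the rate beyond all orders}

Theorem~\ref{th:rate} only tests the exponential factor in Eq.~\eqref{eq:r0}. For heterogeneous networks we now show that the full formula is correct to a much higher accuracy.

\begin{theorem}\label{th:exact}
In addition to (H1) and (H2), assume that $n=1$ and that $\alpha\ge a$ for a constant $a>0$. Assume also that $\epsilon$ has a bounded density $f$, with $f\ge c$ on $[1-c,1]$. Then, for large $K$, all $t\ge\exp(L^6)$ and all $u\ge0$,
\[
\big|M(t,t+u]-R_*u\big|\le(1+u)\exp\Big(-c\,\frac{\log K}{\log\log K}\Big).
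\]
\end{theorem}

\begin{proof}
Decrease $h$ so that $e^{2h}\le1+a/2$. Put $W=5\ell$ and $\rho=K^{-4}$, and consider only times after $t_K+2W$. We write $\zeta$ for any quantity of size $O(e^{-cR})$. By Eq.~\eqref{eq:Rbounds}, factors $e^{CL^5}$ can be absorbed into $\zeta$. Define
\[
Q_t=K\,\PP(S_t\le\epsilon).
\]

\emph{Step 1: spikes are level crossings.} Let $I=(t_1,t_2]$ have length at most $h$. Let $N_{in}$ and $N_{out}$ count the entrances of $S$ into $[0,\epsilon]$ and its exits during $I$. Two entrances would require $\epsilon\ge(\epsilon+a)e^{-h}$, so $N_{in}\le1$. Each of the following events has probability $\zeta/K$.
\begin{itemize}
\item[(a)] $|S-\epsilon|\le\rho$ at an endpoint of $I$, or just before or after an IPSP in $I$. Since $f$ is bounded, this has probability at most $C\ell\rho$.
\item[(b)] $S_{u-}\le1-a/2$ for some $u$ within distance $2h$ of $I$. On each grid cell, Chernoff's bound at $s_\circ$ and Eq.~\eqref{eq:Lstat} give $\exp(-\ell-as_\circ/2+CL^5)$, and $s_\circ\ge cR$.
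\item[(c)] The root fires at some $u'$, and $S_{u-}\le1$ at some $u\in I$ with $2h\le u-u'\le W$. If $u$ lies in the grid cell $(y,y+\delta]$, then $S^h_y\le2$, so the second bound in Eq.~\eqref{eq:pairs} applies.
\end{itemize}

Outside these events $N_{in}=\xi(I)$. To see this, note that the IPSPs cut $I$ into segments on which $S$ decreases. Suppose the root fires at $u\in I$. By (c) it did not fire during the preceding time $W$, so Eq.~\eqref{eq:v} gives $\epsilon-\rho\le S_{u-}\le\epsilon$. By (a) the segment started above $\epsilon$, and hence contains an entrance.

Conversely, suppose that $S$ enters at $u\in I$ and that $\xi(I)=0$. By (a) the segment ends below $\epsilon-\rho$. By Eq.~\eqref{eq:v} the root then fired at some $u'\le t_1$ with $u-u'\le W$, and (c) gives $u-u'<2h$. Since $S_{u'-}\le\epsilon$, an IPSP arrived in $[u',u)$. Thus $1\ge(S_{u'-}+a)e^{-2h}$, which contradicts (b).

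We conclude that $K\E N_{in}=M(I)+\zeta$.

\emph{Step 2: the value of $Q_t$.} Exits occur only when an IPSP arrives. By the Mecke formula~\cite{lp},
\[
\E N_{out}=\int\sum_{u\in\xi\cap I}\PP\big(\epsilon-\alpha<S_u+\alpha\eta_{u-}(\xi)\le\epsilon\big)\,\nu(d\alpha,d\xi).
\]
Each probability is at most $e^{7L^2}/K$. By Eq.~\eqref{eq:links}, the terms in which $\xi$ also has a spike in $(u-W,u)$ contribute $\zeta/K$. In the other terms $\eta_{u-}\le CK^{-5}$. By the bound on $f$ and by (b), the probability is then $(Q_u+\zeta)/K+O(\alpha K^{-5})$. Hence $K\E N_{out}=\int_IQ\,dM+\zeta$, and
\[
Q_{t_2}-Q_{t_1}=K\,\E(N_{in}-N_{out})=\int_{t_1}^{t_2}(1-Q)\,dM+\zeta .
\]
Solving this linear relation on $(t-h,t]$ gives $|Q_t-1|\le|Q_{t-h}-1|\,e^{-M(t-h,t]}+\zeta$. Therefore $Q_t=1+\zeta$.

Now apply Step 1 to a stationary neuron with random excitability $\epsilon$ and Poissonian input of rate $R_*$. Its inhibition $S^*$ has exponent $R_*m(s)=Rm(s)+O(L^2)$ for $s\le\ell^2$, so (a) and (b) are bounded as before. Event (c) is bounded by the independence of disjoint time intervals. By Eq.~\eqref{eq:self}, the mean spike count in $I$ is $R_*|I|/K$. By stationarity, $\E N_{in}=\E N_{out}=R_*|I|\,\PP(\epsilon-\alpha<S^*\le\epsilon)$. Taking $|I|=h$ gives
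\begin{equation}\label{eq:Qstar}
K\,\PP(S^*\le\epsilon)=1+\zeta .
\end{equation}

\emph{Step 3: an averaging equation.} Let $\Pi_1$ and $\Pi_0$ be the L\'evy measures of $S_t$ and $S^*$. Let $S^\lambda$ be the sum of the points of a Poisson process of intensity $\lambda\Pi_1+(1-\lambda)\Pi_0$, and set
\[
\psi(z)=K\int_0^1\E f(S^\lambda+z)\,d\lambda,\qquad\Psi(z)=\int_0^z\psi .
\]
We differentiate $\PP(S^\lambda\le\epsilon)$ in $\lambda$. This is elementary for finite intensities. It extends by truncating small jumps, since $f$ is bounded and both measures have a finite first moment. With Step 2 we obtain
\[
\int\Psi\,d\Pi_1-\int\Psi\,d\Pi_0=K\PP(S^*\le\epsilon)-Q_t=\zeta .
\]

The exponent of $S^\lambda$ is $Rm+O(L^5)$ on $[0,\ell^2]$. Chernoff's bound gives $\psi\le e^{CL^5}$ and $\PP(S^\lambda\le1-c)=\zeta/K$. Lemma~\ref{lem:tail} with $x=1$ then gives $\psi(z)\ge e^{-CL^5}$ for $z\le\ell^{-2}$. Since $\psi$ vanishes beyond $1$, we also have $\Psi\le e^{CL^5}$.

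Put $g(y)=\langle\Psi(\alpha e^{-y})\rangle$, so that $\int\Psi\,d\Pi_0=R_*\int_0^\infty g$. In $\int\Psi\,d\Pi_1=\int\Psi(\alpha\eta_t)\,d\nu$, spikes older than $W$ contribute $\zeta$ by the bound on $\psi$. Trains with two more recent spikes contribute $\zeta$ by Eq.~\eqref{eq:links}. The same two bounds hold for $\int g(t-u)\,dM(u)$, and the remaining terms of the two integrals coincide.

With $D(t)=M(t)-R_*t$ on the whole real line, we thus have $\int_{-\infty}^tg(t-u)\,dD(u)=\zeta$. Integrating by parts and dividing by $g(0)$ gives
\begin{equation}\label{eq:avg}
D(t)=\int_0^\infty D(t-y)\,q_t(y)\,dy+\zeta,\qquad B^{-1}e^{-y}\,\mathbf 1_{\{y\ge3L\}}\le q_t(y)\le Be^{-y}.
\end{equation}
Here $q_t=-g'/g(0)$ is a probability density and $B=e^{CL^5}$.

\emph{Step 4: Doeblin's argument.} Fix a time $b$. From $t\in(b,b+W]$, run the Markov chain that moves from $x$ to $x-y$ with density $q_x(y)$. Stop it at its first position $b-X$ with $X\ge0$. The mean number of steps is at most $B\ell^3(W+1)$, so Eq.~\eqref{eq:avg} gives $D(t)=\E D(b-X)+\zeta$.

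Conditioning on the last position above $b$ shows that the density of $X$ lies between $B^{-2}e^{-y}\mathbf 1_{\{y\ge3L\}}$ and $B^2\ell^3e^{-y}$, whatever $t$ is. Since $|D(t)-D(t')|\le C\ell(1+|t-t'|)$, the event $X>W$ contributes $\zeta$. The laws of $X$ for different starting points share a part of mass at least $\varpi=B^{-2}\ell^{-3}/2$ inside $[0,W]$. Hence
\[
\osc_{[b,b+W]}D\le(1-\varpi)\,\osc_{[b-W,b]}D+\zeta .
\]
After $\lceil\ell/\varpi\rceil$ iterations, which take less time than $\exp(L^6)/2$, the oscillation on every window of length $W$ is $\zeta$. Since $R\ge c\ell/L$, the theorem follows.
\end{proof}

\subsection*{Influence of the IPSP distribution and of its amplitude}

By Theorem~\ref{th:rate} the network fires at the rate $(1+o(1))R/K$, whereas the DA predicts $R_{DA}/K$. The two can be compared explicitly.

\begin{corollary}
Assume (H1) and (H2), and let $K\to\infty$. Where $R_{DA}$ appears, assume also $\langle\alpha^2\rangle<\infty$.
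\begin{itemize}
\item[(i)] If $n=1$, then
\[
R\sim\frac{\log K}{\log\log K},\qquad\frac{R_{DA}}R\sim\frac{\langle\alpha^2\rangle}{\langle\alpha\rangle^2}\,\log\log K .
\]
\item[(ii)] If $n=\kappa\log K$, then $R_{DA}/R$ converges to a limit strictly larger than $1$. This limit tends to $1$ as $\kappa\to\infty$.
\item[(iii)] Under the assumptions of Theorem~\ref{th:exact} with $a\ge1$,
\[
\Gamma(R_*+1)\,e^{(\gamma+\langle\log\alpha\rangle)R_*}=K\,\langle\epsilon^{R_*}\rangle\,\big(1+O(e^{-cR})\big),
\]
where $\gamma$ is the Euler--Mascheroni constant.
\end{itemize}
\end{corollary}

\begin{proof}
(i) We have $m(s)\sim\log s$ as $s\to\infty$. Taking $s=\ell/L$ in Eq.~\eqref{eq:R} gives $R\le(1+o(1))\ell/L$. The bound $s_\circ\le C\ell L$ gives the reverse inequality. The number $R_2$ is the larger root of $(R_2\langle\alpha\rangle-n)^2=\ell R_2\langle\alpha^2\rangle$. Thus $R_2\sim\ell\langle\alpha^2\rangle/\langle\alpha\rangle^2$, and Lemma~\ref{lem:mf} applies.

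(ii) The ratios $R/\ell$ and $R_2/\ell$ do not depend on $K$, and $R<R_2$ because $m_2<m$. Since $m(s)\le s\langle\alpha\rangle$, we have $R/\ell\ge\kappa/\langle\alpha\rangle$. Taking $s=\kappa^{-1/2}$ gives $R_2/\ell\le(1+o(1))\kappa/\langle\alpha\rangle$ as $\kappa\to\infty$.

(iii) The L\'evy measure of $S^*$ is $R_*\PP(\alpha>z)\,dz/z$. With probability $e^{-R_*\langle\log\alpha\rangle}$ there is no jump larger than $1$. The sum of the smaller jumps has the generalized Dickman law, whose distribution function on $[0,1]$ is $e^{-\gamma R_*}x^{R_*}/\Gamma(R_*+1)$~\cite{abt}. Insert this into Eq.~\eqref{eq:Qstar}.
\end{proof}

Part (i) agrees qualitatively with both observations made for networks in~\cite{olmi}. The DA overestimates the rate, and the shape of the IPSP distribution disappears from the leading term. The DA instead predicts that exponentially distributed IPSPs give twice the rate obtained with constant ones.

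Part (ii) places the crossover to the diffusive regime at amplitudes of order $(\mu_{\max}-v_{th})/\log K$. A scaling of the synapses as $1/\log K$ also arises, for a different reason, in the theory of conductance-based networks~\cite{sanzeni}.

Part (iii) concerns IPSPs that all exceed $\mu_{\max}-v_{th}$. Their distribution then enters only through its geometric mean, to all orders in $1/\log K$.

\section*{Conclusions}

We have proved that a deterministic inhibitory LIF network of large in-degree produces, from random initial potentials alone, the Poissonian input assumed by shot-noise theory. The mechanism has three parts. Inhibitory feedback holds the firing barrier near $\log K$. The resulting activity prevents a small group of neurons from firing repeatedly. The barrier condition then becomes a monotone equation for the cumulative activity, which damps collective oscillations. Heterogeneity is not needed for any of these steps, and it is used only in Theorem~\ref{th:exact}.

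The results have definite limits. The limit $N\to\infty$ is taken before $t\to\infty$, so they do not exclude the eventual periodicity of finite networks. We have not estimated how large $K$ must be, and we make no claim for the value $K=20$ simulated in~\cite{olmi}. At fixed $K$ we bound the deviations from a constant rate at all late times, but we do not prove convergence to an exactly stationary law. The proofs use independent connections, and hence Poisson in-degrees. Transmission delays, recurrent excitation and amplitudes much smaller than $1/\log K$ are not covered.

\end{document}
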